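\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Sparse Recovery via $\ell_p^p/\ell_q^p$ Ratio Minimization: Exact Gaussian Thresholds for All Exponents at Sublinear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, with the exact leading constant, how many Gaussian measurements global $\ell_p^p/\ell_q^p$ minimization needs, for every fixed pair $0<p\le1<q\le\infty$. The results concern $m$ measurements of $s$-sparse vectors in $\mathbb R^n$ when $n/m\to\infty$, $m/\log(n/m)\to\infty$ and $s/m\to0$. Each signal has a sharp threshold, and so does uniform recovery. Above the threshold recovery is exact and stable, and below it recovery fails. The uniform threshold is $2\Theta_{p,q}\,s\log(n/m)$ for $q\le2$, where $\Theta_{p,q}$ is given by a variational formula and $\Theta_{1,q}=e$. For $q>2$ it is superlinear in $s$ and has a closed form. In this regime $\ell_1/\ell_q$ minimization with $q\le2$ never needs more measurements than basis pursuit, to leading order. On signals with equal nonzero magnitudes it saves a constant factor exactly when $q<2$. The proofs rest on a formula for the smallest measurement energy of a sparse vector with prescribed magnitudes.
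\end{abstract}

\begin{keyword}
Compressed sensing \sep Norm-ratio minimization \sep Phase transition \sep Sample complexity \sep Gaussian null space
\end{keyword}
\end{frontmatter}

\section{Introduction}

Compressed sensing reconstructs a sparse vector $x\in\mathbb R^n$ from $b=Ax$, where $A$ has $m\ll n$ rows \cite{FR}. For basis pursuit with a Gaussian matrix, the required value of $m$ is known very precisely. Under strong undersampling, the thresholds of Donoho and Tanner \cite{DT} are $2s\log(n/m)$ for one $s$-sparse signal and $2e\,s\log(n/m)$ for all of them at once. For $\ell_p$-minimization with $p<1$, the order of $m$ is known \cite{CS,FPRU}, and bounds on the thresholds appear in \cite{WXT,Sto}.

Ratios of norms are scale-invariant alternatives to these penalties \cite{RWDL,XNTW,ZY,SPOQ}. The general model is
\begin{equation}\label{eq:model}
\mathcal Q_{p,q}:\quad \min_{z\ne0}\ R(z):=\frac{\|z\|_p^p}{\|z\|_q^p}\quad\text{subject to } Az=b,\qquad 0<p\le1<q\le\infty .
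\end{equation}
Xu et al.\ \cite{XNTW} gave a sufficient null-space condition for $q=2$, and Zhou and Yu \cite{ZY} treated $p=1$. Yu and Huang \cite{YH} proved that $\|h\|_p>3^{1/p}s^{1/p-1/q}\|h\|_q$ on $\ker A\setminus\{0\}$ suffices for all $p$ and $q$. For $p=1$ and sub-Gaussian matrices they deduced uniform recovery when
\begin{equation}\label{eq:YH}
m\gtrsim C_q\,s\log(en/s)\quad(1<q<2),\qquad m\gtrsim s^{2-2/q}\log n\quad(q\ge2),
\end{equation}
where $C_q$ grows exponentially in $1/(q-1)$. They left open the sample complexity for $p<1$ and the selection of $(p,q)$.

Sufficient conditions cannot show that one choice of exponents is better than another, or that a ratio is better than the $\ell_1$ norm. Such comparisons need exact thresholds. Our goal is to find them throughout the family \eqref{eq:model}. The difficulty is that the objective is neither convex nor separable, so a competitor may be far from the signal and may have a large denominator outside the true support.

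We work with Gaussian matrices, fixed exponents and global minimizers, in the regime of Assumption~\ref{ass}. The contributions are as follows.

\begin{enumerate}[{\rm(i)}]
\item We compute the minimum of $\|Ah\|_2$ over all placements of $O(m/\log(n/m))$ prescribed magnitudes (Theorem~\ref{thm:min}). This describes the compressible vectors in $\ker A$ (Theorem~\ref{thm:null}).
\item For every $(p,q)$ and every signal $x$ we define a deterministic number $M^*(x)$ such that the transition between failure and stable recovery occurs at $m=2M^*(x)\log(n/m)$ (Theorem~\ref{thm:weak}).
\item Uniform recovery has its transition at the following values of $m$ (Theorems~\ref{thm:strong} and~\ref{thm:l1}):
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $1<q\le2$ & $2<q\le\infty$\\
\midrule
$p=1$ & $2e\,s\log(n/m)$ & $2s^{2-2/q}\log(n/m)$\\[2pt]
$p<1$ & $2\Theta_{p,q}\,s\log(n/m)$ & $2\bigl(s^{1-p/q}/\kappa_p\bigr)^{2/(2-p)}\log(n/m)$\\
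\bottomrule
\end{tabular}
\end{center}
The constant $\kappa_p$ is explicit, see \eqref{eq:kappa}. For $p<1$ we obtain $\Theta_{p,q}$ as a variational formula, not in closed form.
\item For $p=1$ and $q\le2$ we have $M^*(x)\le\|x\|_0$ for every signal. For signals with equal nonzero magnitudes, the ratio beats basis pursuit by a constant factor if $q<2$, ties with it if $q=2$, and loses a power of $s$ if $q>2$ (Theorem~\ref{thm:l1}).
\end{enumerate}

Several tools have earlier sources. Union bounds over Wishart matrices are used for restricted isometry constants in \cite{BCT}. Our nested entropy constraints resemble those of Derrida's generalized random energy model \cite{Der}, and their dual resembles the Crisanti--Sommers functional \cite{CrS}. The existence proof adapts the multivariate covering lemma \cite{EK} and Frieze's combination of a second moment with concentration \cite{Fri}. The greedy construction in Lemma~\ref{lem:tail} is a damped version of an encoder for sparse regression codes \cite{VST}. The order of magnitude in that lemma is known from quotient properties \cite{SY}.

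Section~\ref{sec:pre} fixes notation. Section~\ref{sec:energy} studies a deterministic functional, which Section~\ref{sec:null} relates to the Gaussian null space. Sections~\ref{sec:weak} and~\ref{sec:strong} prove the individual and uniform thresholds. Section~\ref{sec:l1} treats $p=1$, and Section~\ref{sec:end} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

\begin{assumption}\label{ass}
The exponents $p,q$ are fixed, and $A\in\mathbb R^{m\times n}$ has independent $N(0,1)$ entries. Limits are taken along sequences with
\[
L:=\log(n/m)\to\infty,\qquad M:=\frac m{2L}\to\infty,\qquad \frac sm\to0 .
\]
\end{assumption}

An event holds \emph{with high probability} if its probability tends to one. It holds \emph{with overwhelming probability} if its probability is eventually at least $1-e^{-cm}$, where $c>0$ depends only on the fixed parameters. We treat quantities such as $TM$ as integers; rounding changes $T$ by $O(1/M)$ and affects no estimate.

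\begin{definition}
A vector $x\ne0$ is \emph{stably recovered with constant $C$} if
\[
\|z-x\|_2\le C\,\|A(z-x)\|_2/\sqrt m\qquad\text{whenever } z\ne0,\ R(z)\le R(x).
\]
Recovery of $x$ \emph{fails} if some $z\ne0$ satisfies $Az=Ax$ and $R(z)<R(x)$.
\end{definition}

A stably recovered $x$ is the unique solution of \eqref{eq:model} with $b=Ax$. Moreover, if $\|b-Ax\|_2\le\nu$, then every minimizer of $R$ subject to $\|Az-b\|_2\le\nu$ lies within $2C\nu/\sqrt m$ of $x$.

Step functions are defined on $(0,\infty)$, have finitely many steps, and have bounded support. Their norms, and the ratio $R$, refer to Lebesgue measure. A \emph{profile} is a nonnegative nonincreasing step function. If $w_1^*\ge w_2^*\ge\cdots$ are the magnitudes of a vector $w$, its profile is $f_w(t)=\sqrt M\,w^*_{\lceil Mt\rceil}$. Thus
\begin{equation}\label{eq:scale}
\|w\|_r^r=M^{1-r/2}\|f_w\|_r^r .
\end{equation}
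With the convention $0^0=1$, put
\begin{equation}\label{eq:kappa}
\theta=\frac{2-2p}{2-p},\qquad \kappa_p=\frac{\theta^{\,p-1}}{1-\theta}=\inf_{0<c<2}\frac{2c^{p-1}}{p(2-c)} .
\end{equation}
Then $\kappa_p\ge1$ and $\kappa_1=1$. For a positive semidefinite $k\times k$ matrix $\Sigma$ let
\[
\cI(\Sigma)=\tr\Sigma-k-\log\det\Sigma\in[0,\infty].
\]
Principal submatrices are denoted by $\Sigma_J$, and column submatrices of $A$ by $A_J$.

We use three standard facts. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. The singular values of an $m\times k$ Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite{FR}. Finally, if $G$ is the empirical second-moment matrix of $m$ standard Gaussian vectors of fixed dimension, Cram\'er's theorem \cite{DZ} gives
\begin{equation}\label{eq:cramer}
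\mathbb P\bigl(\cI(G)\ge r\bigr)\le e^{-mr/2+o(m)}.
\end{equation}
By monotonicity this is uniform over bounded $r$.

\section{Residual Energy of a Profile}\label{sec:energy}

Let $g$ be a step function that is positive on an interval $(0,T]$ and zero afterwards. A \emph{weight} is a positive nonincreasing step function $\lambda$ on that interval. For $\tau\ge0$ set
\[
\cH(\tau,g,\lambda)=\frac{\tau^2}{D(0)}+\int\frac{g^2}{D}-\int\lambda,\qquad D(t)=1+\int_t^T\frac{g^2}{\lambda}.
\]

\begin{definition}
The \emph{residual energy} and the \emph{cost} of a profile $f$ are
\[
\cE(\tau,f)=\sup_\lambda\cH(\tau,f,\lambda),\qquad \cC(\tau,f)=\|f\|_p^p+\kappa_p\,\cE(\tau,f)^{p/2},
\]
with $\cE(\tau,0)=\tau^2$. For a general step function these quantities refer to the nonincreasing rearrangement of its absolute value.
\end{definition}

We shall see that $\cE(\tau,f)$ is the smallest value of $\|Ah\|_2^2/m$ when $h$ has norm $\tau$ on a given set and profile $f$ elsewhere. The second term of $\cC$ is the $\ell_p^p$ cost of cancelling that residual.

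\begin{lemma}\label{lem:basic}
Let $f$ be a profile supported in $(0,T]$.
\begin{enumerate}[{\rm(i)}]
\item $\cE(c\tau,cf)=c^2\cE(\tau,f)$ for $c>0$, and $0\le\cE(\tau',f)-\cE(\tau,f)\le\tau'^2-\tau^2$ for $\tau'\ge\tau$. Moreover,
\[
e^{-T-1}(\tau^2+\|f\|_2^2)\le\cE(\tau,f)\le\tau^2+\|f\|_2^2 .
\]
\item If $g$ arises by cutting the steps of $f$ into finitely many pieces and permuting them, then $\cH(\tau,g,\lambda)\le\cE(\tau,f)$ for every weight $\lambda$.
\item Let $b\ge1$ and $1/b\le\beta\le1/\sqrt b$. If $f'$ arises from $f$ by multiplying the lengths of some pieces by $b$ and their heights by $\beta$, then $\cE(\tau,f')\le\cE(\tau,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replacing $\lambda$ by $c^2\lambda$ gives homogeneity. Monotonicity is clear, and both upper bounds follow from $D\ge1$. Put $E=\tau^2+\|f\|_2^2$. A constant weight gives
\[
\cH\ge\frac{\tau^2}{D(0)}+\lambda\log D(0)-\lambda T\ge\lambda\log(1+E/\lambda)-\lambda T .
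\]
The choice $\lambda=Ee^{-T-1}$ proves the lower bound.

(ii) Let $\sigma_g(t)=\int_0^tg^2$, so that $\sigma_g\le\sigma_f$. The weight $\lambda\circ\sigma_g^{-1}\circ\sigma_f$ is at most $\lambda$. Used with $f$, it gives the same first two terms of $\cH$, as the change of variable to $\sigma$ shows.

(iii) Arrange $f'$ as a profile and take a weight $\lambda'$ for it. Refine the pieces so that $\lambda'$ is constant on each. Give the corresponding piece of $f$ the value $\lambda=\lambda'/(b\beta^2)$ if it was modified, and $\lambda=\lambda'$ otherwise. Each piece keeps its mass $\int f^2/\lambda$. Also $\lambda\ge\lambda'$ and $\int\lambda\le\int\lambda'$.

Order the pieces of $f$ by decreasing $\lambda$. Then $D(0)$ is unchanged, and the second term of $\cH$ equals $\int_1^{D(0)}\lambda\,dD/D$. As a function of $D$, the integrand $\lambda$ is the increasing rearrangement of the weights with respect to the masses. This term therefore does not decrease. Now apply (ii).
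\end{proof}

Replacing $\lambda$ by $d\lambda$ in the definition shows that, for every weight and every $d>0$,
\begin{equation}\label{eq:hardy}
\frac{\tau^2}{D(0)}+\int\frac{f^2}{D}\le\int\lambda+\frac{\cE(\tau,f)}{d},\qquad D(t)=d+\int_t^T\frac{f^2}\lambda .
\end{equation}
Different weights give different estimates for the cost.

\begin{lemma}\label{lem:cost}
Let $f$ be a profile, $(\tau,f)\ne(0,0)$, $\omega=\cE(\tau,f)^{1/2}$ and $\cC=\cC(\tau,f)$.
\begin{enumerate}[{\rm(i)}]
\item $\cC\ge\kappa_p\tau^p$.
\item $\tau^2+\|f\|_2^2\le2e^3\cC^{2/p}$, and $\|f\|_q\le7\,\cC^{1/p}$ for $1<q\le2$.
\item If $p=1$, then $\tau^2+\|f\|_2^2\le\cC^2$. In addition, for $a,c>0$,
\[
\|f\|_2^2\le\frac{e^{a+c}-1}{c}\,W_a^2,\qquad W_a:=\omega+\int_a^\infty f .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use \eqref{eq:hardy} with $\lambda=f^p$, so that $D'=-f^{2-p}$. The weighted arithmetic--geometric mean inequality gives
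\[
\theta^{-\theta}f^{2-p}D^{-\theta}\le f^2/D+(1-\theta)f^p .
\]
With $\chi(D)=\theta^{-\theta}D^{1-\theta}/(1-\theta)$, integration and \eqref{eq:hardy} yield
\[
\frac{\tau^2}{D(0)}+\chi(D(0))\le(2-\theta)\|f\|_p^p+\frac{\omega^2}{d}+\chi(d).
\]
For $y>0$, the minimum of $y^2/D+\chi(D)$ is $(2-\theta)\kappa_py^p$, attained at $D=\theta^{1-p}y^{2-p}$. Bound the left side by its minimum and choose $d$ optimally on the right.

(ii) Normalize $\cC=1$. Then $\omega\le1$, $f\le1$ on $(1,\infty)$, and $\int_1^\infty f^2\le\int_1^\infty f\le1$. Take $d=1$, with $\lambda=1$ on $(0,1]$ and $\lambda=f$ afterwards. Inequality \eqref{eq:hardy} gives
\[
\log\Bigl(1+\tfrac12\bigl(\tau^2+\textstyle\int_0^1f^2\bigr)\Bigr)\le3 .
\]
This proves the first claim. The second follows by interpolation between $L^p$ and $L^2$.

(iii) With $d=\omega$ and $\lambda=f$ we have $D\le\cC$, which gives the first claim. For the second, take $d=\omega$ and $b=W_a/c$. Let $\lambda=b$ on $(0,a]$ and $\lambda=\min(f,b)$ afterwards. Then $D(t)\le W_a+b^{-1}\int_t^\infty f^2$. Hence \eqref{eq:hardy} gives
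\[
b\log\bigl(1+\|f\|_2^2/(bW_a)\bigr)\le ab+W_a ,
\]
which is the assertion.
\end{proof}

The next identity links $\cE$ to Gaussian large deviations.

\begin{lemma}\label{lem:lag}
Let $v=(v_0,\dots,v_K)$, let $\lambda_0,\dots,\lambda_K>0$, and put $D_j=1+\sum_{i\ge j}v_i^2/\lambda_i$. Write $\cI_j=\cI(\Sigma_{\{0,\dots,j\}})$ and $\cI_{-1}=0$. Then
\[
\min_{\Sigma\succ0}\Bigl\{v^T\Sigma v+\sum_{j=0}^K\lambda_j(\cI_j-\cI_{j-1})\Bigr\}=\sum_{j=0}^K\lambda_j\log\frac{D_j}{D_{j+1}} .
\]
Moreover, $\cI_j\ge\cI_{j-1}$, and $\cI(\Sigma_J)\le\sum_{j\in J}(\cI_j-\cI_{j-1})$ for every index set $J$.
\end{lemma}

\begin{proof}
Let $Y\sim N(0,\Sigma)$, and let $\mu_j$ and $\sigma_j^2$ be the conditional mean and variance of $Y_j$ given its predecessors. Then
\[
\cI_j-\cI_{j-1}=\Sigma_{jj}-1-\log\sigma_j^2=\E\mu_j^2+\sigma_j^2-1-\log\sigma_j^2\ge0 .
\]
Conditioning only on the predecessors in $J$ increases the variance. This proves the last claim.

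Put $X_j=\sum_{i\le j}v_iY_i$. Minimizing over $\mu_j$ pointwise and over $\sigma_j$ gives
\[
\frac{\E X_j^2}{D_{j+1}}+\lambda_j(\cI_j-\cI_{j-1})\ge\frac{\E X_{j-1}^2}{D_j}+\lambda_j\log\frac{D_j}{D_{j+1}} .
\]
Equality holds for $\mu_j=-v_jX_{j-1}/(\lambda_jD_j)$ and $\sigma_j^2=D_{j+1}/D_j$. Sum over $j$.
\end{proof}

If a weight equals $\lambda_j$ on an interval where $\int g^2=v_j^2$, then $\int g^2/D$ over that interval is exactly $\lambda_j\log(D_j/D_{j+1})$.

\section{Shape of the Gaussian Null Space}\label{sec:null}

In this section $S$ is a deterministic set of size $o(m)$. For fixed $T$ and $N\le TM$ we have $N=o(m)$, and therefore
\begin{equation}\label{eq:count}
\log\binom nN\le NL+N\log\frac{em}N=\frac m2\cdot\frac NM+o(m).
\end{equation}
A union bound shows that, with overwhelming probability,
\begin{equation}\label{eq:norm}
\|A_J\|\le(2+\sqrt T)\sqrt m\qquad\text{whenever }|J\setminus S|\le TM .
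\end{equation}

\subsection{Vectors with prescribed magnitudes}

Let a profile $f$ have steps of heights $f_1,\dots,f_K>0$ and lengths $a_1,\dots,a_K$. A \emph{copy} of $f$ is a vector supported outside $S$ whose nonzero entries consist of $N_j=\lceil a_jM\rceil$ entries equal to $f_j/\sqrt M$, for each $j$.

\begin{theorem}\label{thm:min}
Fix $T,\delta>0$.
\begin{enumerate}[{\rm(i)}]
\item With overwhelming probability, every $h$ with $\|h_{S^c}\|_0\le TM$ satisfies
\[
\|Ah\|_2^2/m\ge(1-\delta)\,\cE\bigl(\|h_S\|_2,f_{h_{S^c}}\bigr).
\]
\item Fix a profile $f$ and $\tau\ge0$. Let $h_S$ be deterministic, supported on $S$, with $\|h_S\|_2\to\tau$. With high probability some copy $w$ of $f$ satisfies
\[
\|A(h_S+w)\|_2^2/m\le\cE(\tau,f)+\delta .
\]
The copy can be chosen inside a deterministic set of $o(n)$ coordinates.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $K$ and $\delta_1>0$. We first show that the following holds with overwhelming probability. If at most $K$ unit vectors have disjoint supports, containing together $N\le TM$ indices outside $S$, then the Gram matrix $G$ of their images under $A/\sqrt m$ satisfies
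\begin{equation}\label{eq:gram}
\cI(G)\le N/M+\delta_1 .
\end{equation}
For a given union of supports, the partitions and the $\zeta$-nets of the corresponding spheres give $e^{o(m)}$ families, since $N+|S|=o(m)$. By \eqref{eq:cramer} and \eqref{eq:count}, all these families satisfy \eqref{eq:gram} with $\delta_1/2$. Their Gram matrices thus lie in a fixed compact set of positive definite matrices. By \eqref{eq:norm}, every other Gram matrix is within $O(\zeta)$ of one of them. A small $\zeta$ proves \eqref{eq:gram}.

Now let $\|h\|_2=1$, $\tau=\|h_S\|_2$ and $f=f_{h_{S^c}}$, and let $\lambda$ be any weight. Fix $\delta_2>0$ and a multiple $B\ge1/\delta_2$ of $\delta_2/T$. Round $\min(\lambda,B)$ up to multiples of $\delta_2/T$, and move its breakpoints to the right, to multiples of $1/M$. The resulting weight $\lambda'$ takes a bounded number of values, and $\int\lambda'\le\int\lambda+2\delta_2$ for large $M$.

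Let $(0,t_0]$ be the interval, possibly empty, where $\lambda'=B$. Block $0$ consists of $S$ and the coordinates corresponding to that interval, and has weight $\lambda_0=B$. The other level sets of $\lambda'$ form blocks $1,2,\dots$ with decreasing weights $\lambda_j$. Let $v_j$ be the norm of $h$ on block $j$, omitting block $0$ if $v_0=0$. Then $\|Ah\|_2^2/m=v^TGv$ for the normalized block vectors.

Apply \eqref{eq:gram} to each initial family of blocks. Summation by parts gives
\[
\sum_j\lambda_j(\cI_j-\cI_{j-1})\le\int\lambda'+B\delta_1 .
\]
We have $\lambda'\ge\lambda$ beyond $t_0$, and $B\log(1+y/B)\ge y-\delta_2$ for $0\le y\le1$. With $D$ formed from $\lambda$, it follows that
\[
\sum_j\lambda_j\log\frac{D_j}{D_{j+1}}\ge\frac{v_0^2}{D(t_0)}+\int_{t_0}^\infty\frac{f^2}D-\delta_2\ge\frac{\tau^2}{D(0)}+\int\frac{f^2}{D}-\delta_2 .
\]
With $\delta_1=\delta_2/B$, Lemma~\ref{lem:lag} gives $\|Ah\|_2^2/m\ge\cE(\tau,f)-4\delta_2$. Since $\cE(\tau,f)\ge e^{-T-1}$, part (i) follows.

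(ii) \emph{Choice of a covariance.} Put $v_0=\tau$ and $v_j=f_j\sqrt{a_j}$, and fix a small $a_0>0$. Consider the convex program
\begin{equation}\label{eq:prog}
\min_{\Sigma\succ0}\ v^T\Sigma v\quad\text{subject to}\quad\cI(\Sigma_J)\le\sum_{j\in J}a_j\quad(\emptyset\ne J\subseteq\{0,\dots,K\}).
\end{equation}
Its feasible set is compact, and the identity matrix is strictly feasible. Let $\mu_J\ge0$ be optimal multipliers and put $\lambda_j=\sum_{J\ni j}\mu_J$. Reorder the indices $1,\dots,K$ by decreasing $\lambda_j$. Strong duality and Lemma~\ref{lem:lag} bound the optimal value by
\[
\sum_{j=0}^K\lambda_j\log\frac{D_j}{D_{j+1}}-\sum_{j=0}^K\lambda_ja_j\le\cE(\tau,f).
\]
The last step uses $\lambda_0\log(D_0/D_1)\le\tau^2/D_1$ and Lemma~\ref{lem:basic}(ii). If some $\lambda_j$ vanishes, add a positive constant to all of them and let it tend to zero.

It remains to show that, for any feasible $\Sigma$, with high probability some copy satisfies
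\begin{equation}\label{eq:attain}
\|A(h_S+w)\|_2/\sqrt m\le(v^T\Sigma v)^{1/2}+C\sqrt{a_0},
\end{equation}
where $C$ depends only on $(\tau,f)$.

\emph{Change of measure.} Create $N=\sum_{j\ge1}N_j$ slots, with $N_j$ slots in block $j$. Give each slot its own group of $k=\lfloor n/(4m)\rfloor$ columns outside $S$. A selection of one column per group determines a copy of $f$. Add a slot $0$, forming block $0$, which always contains $Ah_S/\|h_S\|_2$. If $h_S=0$, it contains an auxiliary Gaussian vector.

For a given selection, the slots form a standard Gaussian $m\times(N+1)$ matrix, with law $P$. Let the columns of $U$ be the normalized indicators of the blocks. Let $Q$ be the law under which the rows are independent centered Gaussians with covariance $\widetilde\Sigma=I+U(\Sigma-I)U^T$.

Let $J\ni0$ be a set of slots containing a fraction $t_j$ of block $j$, and put $\Delta=\operatorname{diag}(t_j)$. Then
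\[
\cI(\widetilde\Sigma_J)=\tr\Delta(\Sigma-I)-\log\det\bigl(I+\Delta(\Sigma-I)\bigr).
\]
The determinant is affine in each $t_j$, so this expression is convex in each $t_j$ separately. At the vertices of the cube it is at most $\sum t_ja_j$, by feasibility. Hence
\[
\cI(\widetilde\Sigma_J)\le\sum_jt_ja_j\le a_0+(|J|-1)/M .
\]

Let $\ell_J=\log(dQ_J/dP_J)$ for the marginals on $J$. Under $Q$ it has mean $m\cI(\widetilde\Sigma_J)/2$. Up to a constant it is a sum of $m$ independent Gaussian quadratic forms, each of rank at most $K+1$ and with coefficients bounded independently of $J$. There are $2^N=e^{o(m)}$ sets $J$. By Bernstein's inequality, the event
\[
\mathcal T=\Bigl\{\ell_J\le b_J:=L(|J|-1)+a_0m\ \text{ for all }J\ni0,\quad \|A(h_S+w)\|_2^2\le m(v^T\Sigma v+a_0)\Bigr\}
\]
has $Q(\mathcal T)\ge1/2$ for large $m$.

\emph{Second moment.} Let $Z$ be the average of $\one_{\mathcal T}\,dQ/dP$ over all selections. Then $\E Z\ge1/2$. Consider two selections that agree exactly on $J$. Given the shared columns, their terms are independent, and each has conditional mean at most $e^{\ell_J}\one\{\ell_J\le b_J\}$. Their product therefore has mean at most $e^{b_J}$. The fraction of such pairs is at most $k^{-(|J|-1)}$. Consequently,
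\[
\E Z^2\le e^{a_0m}(1+e^L/k)^N\le e^{2a_0m},\qquad\mathbb P(Z>0)\ge\tfrac14e^{-2a_0m}.
\]
The minimum of $\|A(h_S+w)\|_2$ over all selections is a Lipschitz function of $A$, with constant bounded in terms of $(\tau,f)$. Gaussian concentration turns this probability bound into \eqref{eq:attain}. Finally, choose $a_0$ small.
\end{proof}

\begin{remark}
Comparing \eqref{eq:attain} with part (i) shows that $\cE(\tau,f)$ is the limit of the value of \eqref{eq:prog} as $a_0\to0$. For a single step, the matrix $\Sigma=\operatorname{diag}(1,1/e)$ gives
\begin{equation}\label{eq:flat}
\cE(0,\one_{(0,a]})\le a/e\qquad(a\ge1/e).
\end{equation}
\end{remark}

\subsection{Exact and approximate null vectors}

\begin{lemma}\label{lem:tail}
Fix $\delta>0$. Let $y\in\mathbb R^m$ be independent of a given set of at least $n/2$ columns. With high probability some $w$ supported on these columns satisfies $Aw=y$ and
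\[
\|w\|_p^p\le(\kappa_p+\delta)M^{1-p/2}\bigl(\|y\|_2/\sqrt m\bigr)^p .
\]
\end{lemma}

\begin{proof}
Normalize $\|y\|_2=\sqrt m$. Fix $c\in(0,2)$ and put $\gamma=2c-c^2$. Form $m$ disjoint groups of $k=\lfloor n/(4m)\rfloor$ columns, and start from $y_0=y$. At step $j$, choose in a fresh group the column with the largest inner product with $y_j$. Give it the coefficient $c\|y_j\|_2/\sqrt{mM}$, and subtract to obtain $y_{j+1}$.

The ratios $\zeta_j=\|y_{j+1}\|_2^2/\|y_j\|_2^2$ are independent copies of
\[
1-\frac{2c\,\xi}{M\sqrt{2L}}+\frac{c^2(\xi^2+\chi^2_{m-1})}{mM},
\]
where $\xi$ is the maximum of $k$ standard normal variables. Since $\xi/\sqrt{2L}\to1$ in mean square, $\E|M(\zeta_j-1)+\gamma|\to0$.

For fixed $T$ it follows that $\max_{j\le TM}|\zeta_0\cdots\zeta_{j-1}-e^{-\gamma j/M}|\to0$ in probability. Also $\E(\zeta_0\cdots\zeta_{j-1})^{p/2}\le e^{-p\gamma j/(4M)}$ for all $j$ once $m$ is large, which controls the terms with $j>TM$. The $\ell_p^p$ cost of the $m$ steps, divided by $M^{1-p/2}$, is therefore
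\[
\frac{c^p}{M}\sum_{j<m}(\zeta_0\cdots\zeta_{j-1})^{p/2}\longrightarrow\frac{2c^p}{p\gamma}\quad\text{in probability}.
\]
By \eqref{eq:kappa}, we can choose $c$ so that the limit is below $\kappa_p+\delta/2$.

The last residual satisfies $\E\|y_m\|_2^2\le me^{-\gamma L}$. Represent it exactly by the minimum-norm solution on $2m$ unused columns. That solution has Euclidean norm $O(\|y_m\|_2/\sqrt m)$ with high probability. Its $\ell_p^p$ cost is $O(m^{1-p/2}e^{-p\gamma L/2})=o(M^{1-p/2})$ in probability.
\end{proof}

Call $h$ an \emph{$\eta$-null vector} if $\|Ah\|_2\le\eta\sqrt m\,\|h\|_2$.

\begin{theorem}[Shape of the null space]\label{thm:null}
\leavevmode
\begin{enumerate}[{\rm(i)}]
\item For $a\ge0$ there is $C_a$ with the following property. For every $\delta>0$ there are $T\ge1/\delta$ and $\eta>0$ such that, with overwhelming probability, every $\eta$-null vector satisfies
\[
\|h\|_2\le C_a\|g\one_{(a,\infty)}\|_p,\qquad\cC(\|h_S\|_2,f)\le(1+\delta)\|g\|_p^p,\qquad\|g-f\|_q\le\delta\|g\|_p .
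\]
Here $g=f_{h_{S^c}}$ and $f=g\one_{(0,T]}$.
\item In the setting of Theorem~\ref{thm:min}(ii), with high probability there is a vector $h_S+w+w'\in\ker A$ whose three parts have disjoint supports, where $w$ is a copy of $f$, $w'$ vanishes on $S$, and
\[
\|w'\|_p^p\le M^{1-p/2}\bigl(\kappa_p\cE(\tau,f)^{p/2}+\delta\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows by applying Lemma~\ref{lem:tail}, on unused columns, to the residual left by Theorem~\ref{thm:min}(ii).

For (i), fix $T>T'\ge1$ and $\delta_1\in(0,1/2)$. Cut the part of $g$ beyond $T$ into consecutive blocks of length $T'$. The $L^2$ norm of each block is at most $T'^{-1/2}$ times the integral of $g$ over the preceding interval of length $T'$. Theorem~\ref{thm:min}(i) and \eqref{eq:norm} thus give
\begin{equation}\label{eq:headtail}
\sqrt{(1-\delta_1)\cE(\|h_S\|_2,f)}\le\Bigl(1+\frac2{\sqrt{T'}}\Bigr)\int_{T-T'}^\infty g+\eta\|h\|_2 .
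\end{equation}

First take $T=a+2$ and $T'=1$, and put $P_a=\|g\one_{(a,\infty)}\|_p$. On $(a+1,\infty)$ we have $g\le P_a$, so the $L^1$ and $L^2$ norms of $g$ there are at most $P_a$. Lemma~\ref{lem:basic}(i) gives $c_a(\|h\|_2-P_a)\le3P_a+\eta\|h\|_2$ for some $c_a>0$. This proves the first estimate for $\eta\le c_a/2$.

Next normalize $\|g\|_p=1$, so that $g(t)\le t^{-1/p}$ and $\|h\|_2\le C_a$. Take $T=T'^2+T'$. Then
\[
\int_{T-T'}^\infty g\le\frac1{T'}+T^{1-1/p}\int_T^\infty g^p .
\]
Choose $T'$ large and $\delta_1,\eta$ small. If $p=1$, then \eqref{eq:headtail} gives $\cE^{1/2}\le\int_T^\infty g+\delta$. If $p<1$, it gives $\kappa_p\cE^{p/2}\le\delta$. Either way the second estimate follows. The third holds because $\|g-f\|_q\le T^{1/q-1/p}$.
\end{proof}

\section{Exact Threshold for a Given Signal}\label{sec:weak}

Let $x\ne0$ have support $S$. We define $M^*(x)$ separately in the two ranges of $q$.

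For $q\le2$ and any real $M>0$, let
\begin{equation}\label{eq:GammaM}
\Gamma_M(x)=\sup_{u,f}\frac{R(x)\bigl(\|u\|_q^q+M^{1-q/2}\|f\|_q^q\bigr)^{p/q}-\|u\|_p^p}{M^{1-p/2}\,\cC(\|u-x\|_2,f)} .
\end{equation}
The supremum runs over vectors $u$ supported on $S$ and profiles $f$, with $(u,f)\ne(x,0)$. The numerator is at most a multiple of $\|u-x\|_2^p+\|f\|_q^p$, so $\Gamma_M(x)$ is finite by Lemma~\ref{lem:cost}(ii). Taking $u=x$ and $f=c\one_{(0,1]}$ with $c\to\infty$ gives
\begin{equation}\label{eq:Rbound}
R(x)M^{p/q-1}\le C_0\,\Gamma_M(x),\qquad C_0=\cC(0,\one_{(0,1]}).
\end{equation}

Let $M<M'$ and $c=(M'/M)^{1/q-1/2}\ge1$. The numerator for $(M,cf)$ equals the numerator for $(M',f)$, and $\cC(\tau,cf)\le c^p\cC(\tau,f)$. Hence
\begin{equation}\label{eq:mono}
\Gamma_M(x)\ge(M'/M)^{1-p/q}\,\Gamma_{M'}(x).
\end{equation}
We may therefore define
\[
M^*(x)=\sup\{M:\Gamma_M(x)>1\}\in(0,\infty)\qquad(q\le2).
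\]

For $q>2$ no profile is needed. We set
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\sup_{u\in\mathbb R^n\setminus\{x\}}\frac{R(x)\|u\|_q^p-\|u\|_p^p}{\|u-x\|_2^p},\qquad M^*(x)=\Bigl(\frac{\Gamma(x)}{\kappa_p}\Bigr)^{2/(2-p)}.
\end{equation}
If $x$ is $s$-sparse, then
\begin{equation}\label{eq:Gbounds}
R(x)-1\le\Gamma(x)\le R(x)+s^{1-p/2}.
\end{equation}
The lower bound comes from a large one-sparse $u$. The upper bound follows from $R(x)\|u\|_q^p\le\|x\|_p^p+R(x)\|u-x\|_2^p$ and $\|x\|_p^p-\|u\|_p^p\le\|(u-x)_S\|_p^p$.

\begin{theorem}[Individual threshold]\label{thm:weak}
Let Assumption~\ref{ass} hold, fix $\varepsilon\in(0,1)$, and let $x$ run through any deterministic sequence of nonzero $s$-sparse vectors.
\begin{enumerate}[{\rm(i)}]
\item If $m\ge2(1+\varepsilon)M^*(x)\log(n/m)$, then with overwhelming probability $x$ is stably recovered, with a constant depending only on $p,q,\varepsilon$.
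\item If $m\le2(1-\varepsilon)M^*(x)\log(n/m)$, then with high probability recovery of $x$ fails.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) it suffices to find $\eta>0$ such that
\begin{equation}\label{eq:goal}
R(x)\|z\|_q^p<\|z\|_p^p\quad\text{whenever }h=z-x\text{ is a nonzero $\eta$-null vector}.
\end{equation}
The stability constant is then $1/\eta$.

\emph{Success for $q\le2$.} By \eqref{eq:mono}, $\Gamma_M(x)\le(1+\varepsilon)^{p/q-1}<1$. Apply Theorem~\ref{thm:null}(i) with $a=0$, and put $u=z_S$ and $P=\|g\|_p>0$. Using \eqref{eq:scale}, \eqref{eq:GammaM} and \eqref{eq:Rbound}, we get
\begin{align*}
R(x)\|z\|_q^p-\|u\|_p^p&\le\Gamma_M(x)M^{1-p/2}(1+\delta)P^p+R(x)M^{p/q-p/2}\delta^pP^p\\
&\le\Gamma_M(x)(1+\delta+C_0\delta^p)\,\|z_{S^c}\|_p^p .
\end{align*}
For small $\delta$ this gives \eqref{eq:goal}.

\emph{Failure for $q\le2$.} Now $\Gamma_M(x)\ge(1-\varepsilon)^{p/q-1}>1$. Choose $(u,f)$ whose quotient in \eqref{eq:GammaM} is at least $(1-\delta)\Gamma_M(x)$, and put $P=\cC(\|u-x\|_2,f)^{1/p}$. It is enough to show that every subsequence has a further subsequence along which the failure probability tends to one. By Lemma~\ref{lem:cost}(ii) we may thus assume that $\|u-x\|_2/P\to\bar\tau$ and $\|f\|_q/P\to\bar Q$.

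Fix a sufficiently late term $f_0$ of the sequence $f/P$. By Lemma~\ref{lem:basic}(i), it satisfies $\cC(\bar\tau,f_0)\le1+\delta$ and $\|f_0\|_q\ge\bar Q-\delta$. Apply Theorem~\ref{thm:null}(ii) to $f_0$ and $h_S=(u-x)/P$, multiply the null vector by $P$, and add $x$. This gives $z$ with $Az=Ax$, $z_S=u$ and
\[
\|z_{S^c}\|_p^p\le(1+3\delta)M^{1-p/2}P^p,\qquad\|z_{S^c}\|_q\ge M^{1/q-1/2}(\|f\|_q-2\delta P).
\]
By \eqref{eq:Rbound},
\[
R(x)\|z\|_q^p-\|z\|_p^p\ge M^{1-p/2}P^p\Bigl[\Gamma_M(x)\bigl(1-\delta-C_0(2\delta)^p\bigr)-1-3\delta\Bigr].
\]
The right side is positive for small $\delta$.

\emph{Success for $q>2$.} Let $k=\lceil\sqrt M\rceil$. There are $e^{o(m)}$ ways to add $k$ indices to $S$, so Theorem~\ref{thm:null}(i) holds simultaneously for all the enlarged sets. Given $h$, let $S'$ consist of $S$ and the indices of the $k$ largest entries of $h_{S^c}$. Put $u=z_{S'}$ and $w=z-u$. The theorem and Lemma~\ref{lem:cost}(i) give
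\[
\kappa_pM^{1-p/2}\|u-x\|_2^p\le(1+\delta)\|w\|_p^p,\qquad M^{1-p/2}\|h\|_2^p\le C\|w\|_p^p .
\]
Also $\|w\|_q\le k^{1/q-1/2}\|h\|_2$, and $R(x)=O(M^{1-p/2})$ by \eqref{eq:Gbounds}. Therefore
\begin{align*}
R(x)\|z\|_q^p-\|u\|_p^p&\le\Gamma(x)\|u-x\|_2^p+R(x)\|w\|_q^p\\
&\le\Bigl(\frac{1+\delta}{(1+\varepsilon)^{1-p/2}}+o(1)\Bigr)\|w\|_p^p ,
\end{align*}
which gives \eqref{eq:goal} for small $\delta$.

\emph{Failure for $q>2$.} Choose $u$ whose quotient in \eqref{eq:Gamma} is at least $(1-\delta)\Gamma(x)$. Replacing $u_{S^c}$ by a single entry of size $\|u_{S^c}\|_q$ does not decrease the quotient, so we may assume $\|u\|_0\le s+1$. Lemma~\ref{lem:tail} gives $w$, supported outside $S\cup\supp u$, with $Aw=A(x-u)$ and
\[
\|w\|_p^p\le(\kappa_p+\delta)M^{1-p/2}\|u-x\|_2^p<R(x)\|u\|_q^p-\|u\|_p^p
\]
for small $\delta$. Then $z=u+w$ satisfies $Az=Ax$ and $R(z)<R(x)$.
\end{proof}

\begin{remark}
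Theorem~\ref{thm:weak} places no restriction on the dynamic range of $x$. For $q>2$ and $R(x)/s^{1-p/2}\to\infty$, \eqref{eq:Gbounds} gives $M^*(x)\sim(R(x)/\kappa_p)^{2/(2-p)}$. The threshold then depends on the signal only through its objective value.
\end{remark}

\section{Exact Threshold for Uniform Recovery}\label{sec:strong}

For $q\le2$, call a pair of real step functions $(x,h)$ with $x\ne0$ an \emph{obstruction} if
\begin{equation}\label{eq:obs}
\|x+h\|_p^p+\kappa_p\cE(0,h)^{p/2}<R(x)\|x+h\|_q^p .
\end{equation}
Define
\[
1/\Theta_{p,q}=\inf\{|\supp x|:(x,h)\text{ is an obstruction}\}.
\]
This infimum is finite: take $x=\one_{(0,a]}$ with $a$ large, and then $h=c\one_{(0,1]}$ with $c$ large. It is also positive. Indeed, if $|\supp x|=a$, the triangle and H\"older inequalities, used as in \cite{XNTW,YH}, show that \eqref{eq:obs} implies $\cC(0,h)<3a^{1-p/q}\|h\|_q^p$. Lemma~\ref{lem:cost}(ii) then bounds $a$ from below.

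\begin{theorem}[Uniform threshold]\label{thm:strong}
Let Assumption~\ref{ass} hold, fix $\varepsilon\in(0,1)$, and put
\[
M_s=\begin{cases}\Theta_{p,q}\,s,&1<q\le2,\\[2pt]\bigl(s^{1-p/q}/\kappa_p\bigr)^{2/(2-p)},&2<q\le\infty.\end{cases}
\]
\begin{enumerate}[{\rm(i)}]
\item If $m\ge2(1+\varepsilon)M_s\log(n/m)$, then with overwhelming probability all nonzero $s$-sparse vectors are stably recovered, with a constant depending only on $p,q,\varepsilon$.
\item If $m\le2(1-\varepsilon)M_s\log(n/m)$, then with high probability recovery of some $s$-sparse vector fails.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The case $q>2$.} Every $s$-sparse $x$ has $R(x)\le s^{1-p/q}$, with equality when it has $s$ nonzero entries of equal magnitude. In (ii) we have $s\to\infty$, so \eqref{eq:Gbounds} and Theorem~\ref{thm:weak}(ii) apply to such a vector.

In (i) we have $s=o(M)$. By \eqref{eq:Gbounds}, eventually $M\ge(1+\varepsilon/2)M^*(x)$ for all $s$-sparse $x$. By \eqref{eq:count}, there are only $e^{o(m)}$ sets of size at most $s+\lceil\sqrt M\rceil$. The proof of Theorem~\ref{thm:weak}(i) therefore applies to all signals on a single event.

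\emph{Failure for $q\le2$.} Fix an obstruction with $|\supp x|<1/((1-\varepsilon)\Theta_{p,q})$. Refine the steps so that both functions are constant on each. Changing the signs of both on some steps, we may assume $h\ge0$.

Theorem~\ref{thm:null}(ii) with $S=\emptyset$ gives a null vector $w+w'$, where $w$ is a copy of $h$. Place the values of $x/\sqrt M$ on the corresponding coordinates of $w$, using unoccupied coordinates for the steps where $h=0$. The resulting vector $\bar x$ is $s$-sparse for large $m$. By \eqref{eq:scale} and the strict inequality \eqref{eq:obs}, $R(\bar x+w+w')<R(\bar x)$ when $\delta$ is small and $m$ is large.

\emph{Success for $q\le2$.} Put $a=1/((1+\varepsilon)\Theta_{p,q})$, so that $s\le aM$, and let $b=1+\varepsilon/2$. Apply Theorem~\ref{thm:null}(i) with $S=\emptyset$. Identify each vector $v$ with the step function $t\mapsto\sqrt M\,v_{\lceil Mt\rceil}$. This preserves comparisons between ratios, and all norms below are norms of functions.

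Suppose that $h=z-x$ is a nonzero $\eta$-null vector, that $x$ is $s$-sparse, and that $R(z)\le R(x)$. Normalize $\|h\|_p=1$, and put
\[
\Omega=\supp x,\qquad U=\|z\one_\Omega\|_p^p,\qquad W=\|h\one_{\Omega^c}\|_p^p .
\]
Since $|\Omega|\le a$, we have $1\le a^{1-p/2}\|h\|_2^p+W\le(a^{1-p/2}C_a^p+1)W$. Thus $W$ is bounded below independently of $\delta$.

Let $h'$ keep the largest values of $h$, on a set of measure $T$. Then
\[
\|h-h'\|_q\le\delta,\qquad\|(h-h')\one_\Omega\|_p^p\le a\delta,\qquad\kappa_p\cE(0,h')^{p/2}\le\|h-h'\|_p^p+\delta .
\]
Together with $R(x)\le a^{1-p/q}$, these estimates give
\begin{align*}
U'&:=\|(x+h')\one_\Omega\|_p^p\le U+a\delta,\\
W'&:=\|h'\one_{\Omega^c}\|_p^p+\kappa_p\cE(0,h')^{p/2}\le W+(1+a)\delta,\\
V'&:=R(x)\|x+h'\|_q^p\ge U+W-a^{1-p/q}\delta^p .
\end{align*}

Now stretch the steps of $x$ and $h'$ inside $\Omega$ by the factor $b$, and multiply $h'$ outside $\Omega$ by $b^{1/q}$. This multiplies $U'$ and $V'$ by $b$. By homogeneity and Lemma~\ref{lem:basic}(iii) with $\beta=b^{-1/q}$, it multiplies $W'$ by at most $b^{p/q}$. Since
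\[
bV'-bU'-b^{p/q}W'\ge(b-b^{p/q})W-O(\delta^p)>0
\]
for small $\delta$, the new pair is an obstruction. The support of its first function has measure at most $ba<1/\Theta_{p,q}$, a contradiction.
\end{proof}

\section{Explicit Results for the $\ell_1/\ell_q$ Model}\label{sec:l1}

Throughout this section $p=1$. We begin with a deterministic criterion that does not involve $q$.

\begin{proposition}\label{prop:det}
Let $x\ne0$ and $z$ be integrable simple functions on a measure space. Suppose that $x$ vanishes outside a set $S$ of measure at most $a$, and that
\[
\|z\one_{S^c}\|_1>\sqrt a\,\|z-x\|_2 .
\]
Then $\|z\|_1/\|z\|_q>\|x\|_1/\|x\|_q$ for every $1<q\le2$.
\end{proposition}

\begin{proof}
We may assume that $x,z\ge0$ and that $S$ has measure $a=1$. Write $\E$ for the integral over $S$, and put
\[
h=z-x,\quad w=z\one_{S^c},\quad W=\|w\|_1,\quad\bar h=\E h,\quad t=\|z\|_1/\|x\|_1 .
\]
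Then $(t-1)\E x=W+\bar h>0$, so $t>1$. We must show $\|z/t\|_q<\|x\|_q$.

Let $H_r(v)=v^2$ for $|v|\le r$ and $H_r(v)=2r|v|-r^2$ otherwise. For $1<q<2$, $|v|^q$ is a positive multiple of $\int_0^\infty H_r(v)r^{q-3}dr$. For $q=2$ it equals $H_r(v)$ once $r$ is large. It therefore suffices to prove $\int H_r(z/t)<\int H_r(x)$ for all $r$. By scaling, take $r=1$. Write $H=H_1$, $\xi=\min(x,1)$ and $\mu=\E\xi$.

\emph{Case $W\ge t\mu$.} Let $G(v)=2v-H(v)$ for $v\ge0$. This function is nonnegative, concave and nondecreasing, and $G(v)/v$ is convex and strictly decreasing. Apply Jensen's inequality with the probability density $w/W$. Since $\|w\|_2<W$, we obtain
\[
\int G(z/t)\ge\int G(w/t)>G(W/t)\ge G(\mu)\ge\E G(\xi)=\int G(x).
\]
The functions $z/t$ and $x$ have equal integrals, so this is the claim.

\emph{Case $W<t\mu$.} We have the pointwise bound
\[
t^2H(z/t)\le t^2H(x)-(t^2-1)x\xi+2\xi h+h^2 .
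\]
For $x\le1$ the right side is $z^2$. For $x>1$ it equals $(1+h)^2+(t^2+1)(x-1)$, while the left side is at most $(1+h)^2+2t(x-1)$ because $H$ is $2$-Lipschitz. Since $\|h\|_2<W$, it remains to show
\[
B:=W^2+2\E\xi h-(t^2-1)\E x\xi\le0 .
\]
Let $\sigma^2$ be the variance of $\xi$. Both $x/\xi$ and $\xi$ are nondecreasing functions of $x$. Chebyshev's association inequality with the density $\xi/\mu$ thus gives $\E x\xi\ge(\mu+\sigma^2/\mu)\E x$. By the Cauchy--Schwarz inequality, $\E\xi h\le\mu\bar h+\sigma(W^2-\bar h^2)^{1/2}$. Substituting these bounds and maximizing over $\sigma$ yields
\[
B\le W^2+2\mu\bar h-(t+1)\mu(W+\bar h)+\frac{\mu(W-\bar h)}{t+1}=W^2-\frac{2t\mu W+t^2\mu(W+\bar h)}{t+1}.
\]
Finally, $W+\bar h\ge(t-1)\mu$ and $t\mu>W$. The last numerator is therefore at least $(t+1)W^2$.
\end{proof}

\begin{theorem}\label{thm:l1}
Let $p=1$.
\begin{enumerate}[{\rm(i)}]
\item $\Theta_{1,q}=e$ for every $1<q\le2$.
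\item $M^*(x)\le\|x\|_0$ for every $x\ne0$ and every $1<q\le2$.
\item Suppose that $x$ has $s$ nonzero entries of equal magnitude. If $1<q<2$, then $M^*(x)\le(1-c_q)s$ for some $c_q>0$ depending only on $q$. If $q=2$, then $M^*(x)=s$. If $q>2$, then $M^*(x)\sim s^{2-2/q}$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $(x,h)$ is an obstruction and that $\Omega=\supp x$ has measure $a<1/e$. Then $h\ne0$. Put $\omega=\cE(0,h)^{1/2}$. Since $(e-1)/(1-a)<1/a$, Lemma~\ref{lem:cost}(iii) with $c=1-a$ gives
\[
\|h\one_{\Omega^c}\|_1+\omega>\sqrt a\,\|h\|_2 .
\]
Append to $x+h$, away from both supports, a step of mass $\omega$ so long and low that Proposition~\ref{prop:det} applies. We obtain $\|x+h\|_1+\omega>R(x)\|x+h\|_q$, contrary to \eqref{eq:obs}.

Conversely, let $a>1/e$ and $\zeta>0$. Take $h=-\one_{(0,a]}$ and $x=\one_{(0,a]}+B\one_{(a,a+\zeta]}$. By \eqref{eq:flat}, the left side of \eqref{eq:obs} is at most $B\zeta+\sqrt{a/e}$. The right side is $B\zeta+a-O(B^{1-q})$. Hence this pair is an obstruction for large $B$, and (i) follows.

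(ii) Suppose that $\Gamma_M(x)>1$, and take $(u,f)$ with quotient above one in \eqref{eq:GammaM}. Let $w(t)=M^{-1/2}f(t/M)$, and append a long, low step of mass slightly above $\sqrt{M\cE(\|u-x\|_2,f)}$. Regard $z=(u,w)$ as a function on the disjoint union of $S$, with counting measure, and $(0,\infty)$. By Lemma~\ref{lem:cost}(iii), the appended step can be chosen so that $w$ is nonincreasing and
\begin{equation}\label{eq:real}
R(z)<R(x),\qquad\|w\|_1>\sqrt M\,\|z-x\|_2,\qquad\int_{4M}^\infty w\ge\frac{\|w\|_1}{30}.
\end{equation}
The last bound uses $a=4$ and $c=1$, which give $\int_0^4f\le2e^{5/2}W_4<25W_4$. If $M\ge|S|$, the first two bounds contradict Proposition~\ref{prop:det}.

(iii) The case $q>2$ follows from \eqref{eq:Gbounds}. For $q=2$, take $u=x$ and a large multiple of $f=\zeta^{-1/2}\one_{(0,\zeta]}$. Since $\cC(0,f)\le1+\sqrt\zeta$, letting $\zeta\to0$ gives $\Gamma_M(x)\ge\sqrt{s/M}$. Together with (ii), this gives $M^*(x)=s$.

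Let $q<2$. Suppose that $\Gamma_M(x)>1$ with $M=\beta s$ and $\beta\ge1/2$, and take $z$ as in \eqref{eq:real}. Divide the measure by $s$, pass to absolute values, and scale $x$ and $z$ so that $\|z\|_1=1$. Then $\int z^q>1$. Put $W=\|w\|_1\in(0,1]$. Since $x$ is constant on $S$,
\[
\|z\|_2^2\le(1-W)^2+\|z-x\|_2^2\le(1-W)^2+W^2/\beta\le1+W(1/\beta-1).
\]
The function $\phi(v)=2-q+(q-1)v-v^{q-1}$ is nonnegative, and it is strictly decreasing on $[0,1]$. By \eqref{eq:real}, $w$ has mass at least $W/30$ at heights at most $1/2$. Hence
\[
1<\int z^q=2-q+(q-1)\|z\|_2^2-\int z\phi(z)\le1+W\Bigl[(q-1)\Bigl(\frac1\beta-1\Bigr)-\frac{\phi(1/2)}{30}\Bigr].
\]
This keeps $\beta$ below a constant that is smaller than one and depends only on $q$.
\end{proof}

\begin{remark}
For Gaussian matrices in the present regime, Theorems~\ref{thm:strong} and~\ref{thm:l1} give the exact form of both bounds in \eqref{eq:YH}. The growth of $C_q$ as $q\to1$ is not needed, since the true constant is $2e$ for every $q\in(1,2]$. The exponent $2-2/q$ for $q>2$ is necessary, and the true constant is $2$.
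\end{remark}

\section{Conclusion and future work}\label{sec:end}

For strongly undersampled Gaussian measurements, we found the individual and uniform recovery thresholds of $\ell_p^p/\ell_q^p$ minimization for all fixed exponents. For every $p$, the value $q=2$ separates linear from superlinear dependence of the uniform threshold on the sparsity. When $p=1$, a choice $q<2$ keeps the uniform constant $2e$ of basis pursuit, is asymptotically no worse on any individual signal, and is strictly better on signals with equal nonzero magnitudes.

These results concern global minimizers and do not show that a polynomial-time method reaches the same thresholds. Other open questions are a closed form for $\Theta_{p,q}$ when $p<1$, the thresholds when $m$ is proportional to $n$, and their validity for other random matrices.

\end{document}
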